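# Junction Directions Survive a Generic Symmetric Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filaments meet at a point, an instrument blurs them, and $n$ positions are recorded in a bounded window. Can the directions of the filaments be found without a model of the blur? The rate $n^{-1/2}$ is known for mixtures of a bounded number of Gaussians. We allow any centrally symmetric probability law that satisfies a visibility condition. The condition holds on an open dense set of symmetric laws, including all those with a nonnegative or exponentially decaying characteristic function. The blur needs no density and no moments, and it may be wider than the window. Suppose that straight arms lie on at most $K$ lines, at least $\delta$ apart, through an unknown vertex in the central part of the window, with line weights and visibility bounded below. Then the line directions can be estimated with error of order $\min\{\delta^{-(2K-2)}n^{-1/2},\,n^{-1/(4K-2)}\}$, and order $\delta^{-(4K-4)}$ points suffice to count the lines. When $\delta$ and the two floors are small, these orders are optimal even for a known Gaussian blur. In the separated regime they are attained by an estimator that never fits the blur and that also applies to polyhedral corners. The rest of the geometry fares worse. The vertex has minimax rate $n^{-1/4}$, the weights are not identified, and without symmetry the directions are not identified either.

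**Keywords:** blind deconvolution; semiparametric estimation; Lipschitz stability; minimax rates; super-resolution; junctions; polyhedral cones.

## 1 Introduction

A localization microscope, an X-ray telescope and a GPS receiver all return clouds of points. Each point is displaced by an error whose law is known only roughly. When the points come from structures that cross or branch, one wants to count those structures and measure their directions.

Sarkar and Baichoo (2026) showed that this can be done at the rate $n^{-1/2}$ from a bounded window, even at crossings where the blur cannot be identified. Their blur is a mixture of at most $J$ Gaussians, and their proof depends on that. It continues the image analytically to points far along each arm. Curve selection in a finite-dimensional parameter space then gives a Lipschitz inverse with an unspecified constant. This leaves open whether the rate belongs to the junction or to the parametric model, and how many points are needed.

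A nonparametric blur is a serious obstacle. The image $q$ of a ray with direction $a$ under a blur $k$ satisfies $a\cdot\nabla q=k$. Inside a bounded window one can instead read $b\cdot\nabla q$ as the blur of a ray with a nearby direction $b$. The nuisance is a function of as many variables as the data, and it can absorb a rotation exactly (Proposition 7).

One symmetry removes the obstacle. Let $k(x)=k(-x)$, put the vertex at the origin, and add the image to its reflection. Every ray is completed to a full line, so
$$q(x)+q(-x)=\sum_j A_j(x),\qquad a_j\cdot\nabla A_j=0. \tag{1}$$
The functions $A_j$ depend on the blur, but the directions along which they are constant do not. The identity is local, so it does not matter how much of the blur falls outside the window.

The difficulty is that the center of reflection is unknown. Near a balanced crossing it cannot be estimated faster than $n^{-1/4}$. We show that an error in the vertex harms the directions only through its product with the imbalance of the junction, and that this product is determined at the rate $n^{-1/2}$.

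**Contributions.** Except where stated, the blur is symmetric and visible and the vertex lies in the central part of the window.

- *Stability without a blur model.* The directions of separated lines are Lipschitz in the observation law, with explicit dependence on separation, weight and visibility (Theorem 3). For symmetric Gaussian mixtures with bounded parameters and any number of components, the same holds for the oriented arms, with a constant free of that number (Corollary 4).
- *Sharp rates.* We find the minimax rate for the directions at every small separation, including zero, and the sample size needed to count the lines. Both agree in order with those for a known Gaussian blur and a known vertex (Theorem 5).
- *What is lost.* At imbalance $\tau$ the vertex has rate $\min\{n^{-1/4},(\tau\sqrt n)^{-1}\}$ (Theorem 6). The weights are not identified. Nor are the directions, if the blur is merely centered or the window misses the vertex (Proposition 7).
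- *An estimator.* A finite-dimensional search gives confidence sets that are valid for every symmetric blur, visible or not. It attains the optimal orders in the separated regime and extends to polyhedral corners in any dimension (Theorem 8).

**Outline.** Section 2 gives the model. Sections 3–6 go from the symmetry identity to the rates and their limits, and Section 7 gives the estimator. Appendix A contains the proofs.

## 2 Model and target

Fix $D\ge2$ and $K\ge1$. For a unit vector $a\in\mathbb R^D$ let $\rho_a=\int_0^\infty\delta_{ta}\,dt$ be the ray along $a$. Its even and odd parts are $\lambda_a=(\rho_a+\rho_{-a})/2$ and $o_a=(\rho_a-\rho_{-a})/2$.

A junction has a vertex $p$ and $1\le m\le K$ lines with pairwise nonparallel unit directions $a_1,\dots,a_m$. Each line carries one or two arms, with weights $w_j^\pm\ge0$. Relative to the vertex, the source is
$$\mu=\sum_{j=1}^m\big(w_j^+\rho_{a_j}+w_j^-\rho_{-a_j}\big)=\sum_{j=1}^m\big(\sigma_j\lambda_{a_j}+\tau_jo_{a_j}\big).$$
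Here $\sigma_j=w_j^++w_j^-$ is the weight of line $j$, with $\sum_j\sigma_j=1$, and $\tau_j=w_j^+-w_j^-$ is its imbalance. The junction is *balanced* if every $\tau_j$ is zero.

The blur $k$ is a probability measure with characteristic function $\hat k$. The standard Gaussian blur is $\varphi$.

**Observations.** Write $B_t$ for the closed ball of radius $t$ about the origin. The window $U$ is compact and convex, and the unit of length is chosen so that $U\supseteq B_4$. The intensity is
$$q=(k*\mu)(\cdot-p)+\beta,$$
where $\beta$ is an unknown affine background with $0\le\beta\le\beta_{\max}$ on $U$. We observe independent points $X_1,\dots,X_n$ with law $\pi=q|_U/Z$, where $Z=q(U)$.

Laws are compared in the norm $\|\cdot\|_*$ of the Sobolev space $H^{-D-1}(\mathbb R^D)$. It is bounded by a multiple of total variation. Put $c_D=\|\delta_0\|_*$. The empirical law $\hat\pi$ satisfies
$$\mathbb E\|\hat\pi-\pi\|_*^2\le \frac{c_D^2}{n},\qquad \Pr\Big\{\|\hat\pi-\pi\|_*>\frac{c_D(1+t)}{\sqrt n}\Big\}\le e^{-t^2/2}\quad(t\ge0). \tag{2}$$
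The first bound is the variance of a mean in a Hilbert space. The second follows from the bounded-differences inequality (McDiarmid, 1989).

**Target.** Let $s(a,b)$ be the sine of the angle between two directions, a metric on lines through the origin. The target is the set of line directions, and the loss $d_H$ is the Hausdorff distance for $s$.

**Assumptions.**

- (A1) $p\in B_1$, $\sigma_j\ge w_*>0$, and $s(a_i,a_j)\ge\delta$ for $i\ne j$, where $0\le\delta\le1$.
- (A2) $k$ is invariant under $x\mapsto-x$.
- (A3) The visibility $\gamma(k)$ of Section 3 exceeds a fixed $\gamma\in(0,1]$.

These conditions define the class $\mathcal C_\delta$. They imply $Z>0$ (Appendix A.2).

## 3 The half of the image that the blur cannot turn

For a list $b=(b_1,\dots,b_l)$ of unit vectors put $L_b(\xi)=\prod_i b_i\cdot\xi$. Since $a\cdot\nabla\rho_a=\delta_0$,
$$L_a(\nabla)\mu=P(\nabla)\delta_0,\qquad P=\sum_j\tau_jL_j,\qquad L_j=\prod_{i\ne j}a_i\cdot\xi .$$
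The polynomial $P$ vanishes exactly when the junction is balanced. Its parity gives the weak form of (1).

**Lemma 1 (Blur-free equations).** *Let $k$ be symmetric. If $f$ is smooth, supported in $U-p$, and $f(-x)=(-1)^mf(x)$, then $\mathbb E\,[L_a(\nabla)f](X_1-p)=0$.*

These equations need not determine the directions. Project the uniform law on a large sphere in $\mathbb R^3$ to the plane. Every one-dimensional marginal of the resulting blur is uniform, so every balanced junction has a constant image on $U$. The next condition excludes such blurs. It asks that a small local filter make the transfer function positive in a finite-order sense.

A *form* is a real homogeneous polynomial. For a subspace $E$, let $\|G\|_E$ be the maximum of $|G|$ on the unit sphere of $E$, and write $\|G\|=\|G\|_{\mathbb R^D}$. Put $r=2K-1$ and $N=D+6K$.

**Definition (Visibility).** Let $\psi$ be real, even, smooth and supported in $B_{1/2}$, with $\|\psi\|_{C^N}\le1$. Call $\psi$ a *witness at level $\gamma$* for $k$ if
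$$\int_E G^2\cos^2(z\cdot\xi)\,\hat k\hat\psi\,d\xi\ge\gamma\|G\|_E^2,\qquad \int_E G^2\sin^2(z\cdot\xi)\,\hat k\hat\psi\,d\xi\ge\gamma|z|^2\|G\|_E^2 \tag{3}$$
for every subspace $E$ of dimension $D$ or $D-1$, every form $G$ of degree $r$, and every $z\in E\cap B_2$. The visibility $\gamma(k)$ is the supremum of the levels that have a witness. The blur is *visible* if $\gamma(k)>0$.

The witness may depend on the unknown blur. It is used only in the proofs.

**Proposition 2 (Visible blurs).** *Let $k$ be a symmetric probability measure.*

1. *If $\hat k\ge0$ and $k(B_\ell)\ge3/4$, then $\gamma(k)\ge c(1+\ell)^{-4K-D}$, where $c>0$ depends only on $D$ and $K$.*
2. *If $|\hat k(\xi)|\le M_0e^{-c_0|\xi|}$ for some $M_0,c_0>0$, then $k$ is visible.*
3. *The map $k\mapsto\gamma(k)$ is lower semicontinuous under weak convergence. Visible blurs are open and dense among symmetric laws.*

The first case covers every mixture of zero-mean Gaussians, with no restriction on the covariances. Student, Moffat, Cauchy and Laplace laws are examples. The second covers every symmetric band-limited point-spread function, including defocused ones whose transfer function changes sign.

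## 4 Stability without a blur model

**Theorem 3 (Uniform stability of directions).** *Let two models in $\mathcal C_\delta$ have laws $\pi,\pi'$, and put $\varepsilon=\|\pi-\pi'\|_*/(w_*\gamma^2)$. Then*
$$d_H\le C\min\big\{\delta^{-(2K-2)}\varepsilon,\ \varepsilon^{1/(2K-1)}\big\}.$$
*If their numbers of lines differ, then $\varepsilon\ge c\,\delta^{2K-2}$. The constants depend only on $D$, $K$, $U$ and $\beta_{\max}$.*

**Why the unknown vertex does no harm.** Let $z=p-p'$. The filtered image $L_a(\nabla)L_{a'}(\nabla)\pi$ has a parity about $p$, and nearly the same parity about $p'$. Two reflections make a translation, so it is nearly periodic with period $2z$. Visibility forbids this unless $|z|\,\|P\|$ is of order $\|\pi-\pi'\|_*$. Now reflect about the wrong point in (1). The odd part of the image leaks into the even part, and after filtering the leak has size $|z|\,\|P\|$. This is the product that has just been bounded, so the argument never divides by the imbalance.

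The theorem concerns lines. If the blurs are uniformly analytic, it also gives the arms. Let $d_{\rm arm}=1$ when two junctions have different numbers of arms. Otherwise let $d_{\rm arm}$ be the largest distance between matched oriented directions under the best matching, capped at one.

**Corollary 4 (Oriented arms).** *Assume (A1) with $\delta>0$, and let every nonzero arm weight be at least $w_*$. Let $k$ range over a tight family of symmetric laws with a common bound $|\hat k(\xi)|\le M_0e^{-c_0|\xi|}$. Then $d_{\rm arm}\le C\|\pi-\pi'\|_*$, with one constant for the whole class.*

An example is the family of all symmetric Gaussian mixtures with bounded means and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. The number of components may be infinite. The constant in the corollary comes from compactness and is not explicit.

## 5 Sharp rates for directions and counts

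**Theorem 5 (Minimax rates).** *Let $K\ge2$. A minimum-distance estimator satisfies, uniformly over $\mathcal C_\delta$,*
$$\mathbb E\,d_H\le C\min\big\{\delta^{-(2K-2)}n^{-1/2},\ n^{-1/(4K-2)}\big\},\qquad \Pr(\hat m\ne m)\le Ce^{-cn\delta^{4K-4}}.$$
*Conversely, suppose that $\gamma<\gamma(\varphi)$, and that $w_*$, $\delta$ and $1/n$ are below thresholds depending only on $K$. Then every estimator has*
$$\sup_{\mathcal C_\delta}\mathbb E\,d_H\ge c\min\big\{\delta^{-(2K-2)}n^{-1/2},\ n^{-1/(4K-2)}\big\},\qquad \sup_{\mathcal C_\delta}\Pr(\hat m\ne m)\ge\tfrac14e^{-Cn\delta^{4K-4}}.$$
*The lower bounds hold even if it is known that $k=\varphi$, $p=0$ and $\beta=0$. No constant depends on $n$ or $\delta$.*

Replacing a known Gaussian by an unknown member of an infinite-dimensional class thus changes only the constants. Sarkar and Baichoo exhibit three-arm and four-arm junctions of angular spread $u$ whose chi-square divergence is $O(u^{12})$. For $K=4$ the theorem shows that this exponent is the worst possible in $\mathcal C_\delta$.

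The upper bound tolerates misfit. Suppose the true law is within total variation $\eta$ of a model law, or the points are rounded to pixels of diameter $\eta$. Then $\hat\pi$ is within $O(n^{-1/2}+\eta)$ of the model law in expected $\|\cdot\|_*$ distance. The bound on $\mathbb E\,d_H$ holds with $n^{-1/2}$ replaced by $n^{-1/2}+\eta$.

## 6 What the blur does take away

Under a finite Gaussian mixture the whole geometry has one rate. Under a nonparametric blur its parts behave differently.

**Theorem 6 (The vertex).** *Fix $K\ge2$, $\delta>0$, $w_*\le1/2$ and $\gamma<\gamma(\varphi)$. For $0\le\tau\le1/2$, consider the models in $\mathcal C_\delta$ with at least two lines and $\max_j|\tau_j|\ge\tau$. Over these models, uniformly in $\tau$ and $n\ge16$,*
$$\inf_{\hat p}\ \sup\ \mathbb E|\hat p-p|\asymp\min\big\{n^{-1/4},\ (\tau\sqrt n)^{-1}\big\}.$$

On a line with imbalance $\tau$, blur mass outside the window can shift the transverse profile by an amount of order $\tau$. A transverse shift $u$ of that size can then be hidden up to a residue of order $\tau u$. The worst case is $u\asymp\tau\asymp n^{-1/4}$.

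**Proposition 7 (Exact ambiguities).** *Fix an unbalanced junction $(\mu,p)$, with $p$ anywhere in $\mathbb R^D$. Let $(\mu',p')$ be obtained by changing its directions, weights and vertex by at most $\eta$. For all small $\eta$ there is a smooth positive centered density $k'$ with $\|k'-\varphi\|_1\le C\eta$ and*
$$(k'*\mu)(\cdot-p)=(\varphi*\mu')(\cdot-p')\quad\text{on }U.$$
*If only the weights are changed, or if $p\notin U$, then $k'$ can be taken symmetric, with $\gamma(k')>\gamma$ for any fixed $\gamma<\gamma(\varphi)$.*

So symmetry cannot be weakened to centering, and the window must contain the vertex. An asymmetry of size $\eta$ can cost order $\eta$ in the directions at every sample size. A single arm also has the same image as a line with a faint second arm. This is why the general target is the set of lines, and why Corollary 4 needs a further assumption.

## 7 From the identity to an estimator

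The estimator of Theorem 5 searches over all blurs. Lemma 1 makes that search unnecessary, and it does so for more sources than rays.

**Corners.** For $1\le d\le D$, a *corner of order $d$* with pairwise nonparallel edge directions $a_1,\dots,a_m$ is a finite real combination $\mu$ of measures $\rho_{v_1}*\dots*\rho_{v_d}$. In each term the $v_i$ are linearly independent and belong to $\{\pm a_j\}$, so the term is uniform on a simplicial cone. Junctions of rays have $d=1$. Sheets that meet along edges have $d=2$, as do planar images that are constant on sectors.

Absorb $1/Z$ into $\mu$. Away from the vertex,
$$L_j(\nabla)\mu=W_j^+(\nabla)\rho_{a_j}+W_j^-(\nabla)\rho_{-a_j}$$
for unique forms $W_j^\pm$ in the variables normal to $a_j$. Put $W_j=W_j^++W_j^-$, and call $\omega=\min_j\|W_j\|$ the *edge strength*. Appendix A.1 verifies three cases.

- For rays satisfying (A1), $\omega\ge cw_*\delta^{K-1}$.
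- For a pointed convex polyhedral cone of constant intensity, listed with its extreme rays, $\omega>0$.
- For a planar sector image, $\omega>0$ unless the jumps across the two halves of some line cancel. This admits L, T and Y junctions and excludes the checkerboard.

**The statistic.** Fix an even smooth $\chi$ that equals one on $B_{5/2}$ and is supported in $B_3$. For $y\in B_1$ and a list $b$ of $1\le l\le K$ unit vectors, put
$$A_\nu(y,b)=\sup_g\int[L_b(\nabla)(\chi g)](x-y)\,d\nu(x).$$
The supremum is over $g\in C_c^\infty$ with $\|g\|_{H^{D+K+1}}\le1$ and $g(-x)=(-1)^{l+d+1}g(x)$. Let $C_0$ bound the maps $g\mapsto L_b(\nabla)(\chi g)$ from $H^{D+K+1}$ to $H^{D+1}$. Then
$$|A_\nu-A_{\nu'}|\le C_0\|\nu-\nu'\|_*. \tag{4}$$

Set $t_n=C_0c_D\{1+\sqrt{2\log(1/\alpha)}\}/\sqrt n$. The confidence set is $\{(y,b):A_{\hat\pi}(y,b)\le t_n\}$. The estimate is any pair with $A_{\hat\pi}\le2t_n$ whose list is no longer than the shortest list in that set. Neither uses $\gamma$, $\delta$ or $\omega$.

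**Theorem 8 (Estimation without fitting the blur).** *Let the source be a corner of known order with at most $K$ edge directions and $p\in B_1$, and let $k$ be any symmetric blur. With probability at least $1-\alpha$, the confidence set contains $(p,a)$.*

*Suppose also that $\gamma(k)>\gamma$, $\omega>0$, and the edge directions are at least $\delta\in(0,1]$ apart. Put $\theta=Ct_n/(\gamma^2\omega)$, where $C$ depends only on $D$ and $K$. On the same event:*

1. *If $\theta<(\delta/2)^{K-1}$, the estimate has exactly $m$ directions.*
2. *If $\theta<(\delta/2)^{K}$, then after relabeling $\max_js(a_j,b_j)\le(2/\delta)^{K-1}\theta$.*

For rays and fixed $\alpha,\gamma,w_*$, the count is right once $n\gtrsim\delta^{-(4K-4)}$. The error is $O(\delta^{-(2K-2)}n^{-1/2})$ once $n\gtrsim\delta^{-(4K-2)}$, which is the range where that term governs Theorem 5.

**Computation.** Let $\Phi(x-x')$ be the Matérn kernel that reproduces $H^{D+K+1}$, and put
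$$\Gamma(x,x')=\tfrac12\chi(x)\chi(x')\{\Phi(x-x')+(-1)^{l+d+1}\Phi(x+x')\}.$$
Then
$$A_{\hat\pi}(y,b)^2=n^{-2}\sum_{i,i'}\big[L_b(\nabla_x)L_b(\nabla_{x'})\Gamma\big](X_i-y,X_{i'}-y).$$
By Sobolev embedding, $A_{\hat\pi}$ is Lipschitz in $(y,b)$ with a fixed constant. Searching a grid of mesh $ct_n$, for $l=1,\dots,K$ in turn, therefore gives a valid estimate. For fixed $D$ and $K$ the number of kernel evaluations is polynomial in $n$.

## 8 Related work

**Blurred junctions.** The model, the question and the role of balanced crossings come from Sarkar and Baichoo (2026), who also suggest edges under an unknown point-spread function as a further target. Neither model class contains the other. Theirs allows asymmetric finite mixtures, a vertex outside the window and a fixed pixel grid, and they recover weights. They separate oriented arms, whereas we count two nearly opposite arms as two close lines. Zhao and Ni (2026) study colliding branches observed through score queries.

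**Symmetric noise of unknown law.** Using symmetry to remove an unknown error law is an established idea. It appears in location mixtures (Bordes et al., 2006; Hunter et al., 2007; Butucea and Vandekerkhove, 2014), phase-function deconvolution and regression (Delaigle and Hall, 2016; Nghiem et al., 2020), and moment invariants of blurred images (Flusser and Suk, 1998). Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) assume independent blocks of noise coordinates instead. These methods use the whole blurred law, which a bounded window does not supply.

**Products of directional derivatives.** Mota et al. (2004) and Aach et al. (2006) estimate several orientations by finding a product of directional derivatives that annihilates the image. At a blurred unbalanced junction the product leaves the residue $P(\nabla)k$, and we use the parity of that residue. For corners, the same algebra underlies the exponential valuation on polyhedral cones (Barvinok, 2008).

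**Colliding components.** The exponents in Theorem 5 are familiar for known kernels, in finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and in super-resolution (Batenkov et al., 2021). Gassiat and Naulet (2026) treat minimax estimation of the order of a Gaussian mixture. Our lower bounds in Theorem 5 use the standard moment matching of this literature, and testing against polynomials that vanish at the nodes also comes from it. What is new is that the upper bounds persist under an infinite-dimensional nuisance with an unknown center.

## 9 Discussion

The directions of a junction do not owe their parametric rate to a parametric blur. Central symmetry and a generic nondegeneracy condition are enough. The rates of the vertex and the weights do rely on further structure, so reported angles need weaker assumptions about an instrument than reported brightness ratios.

The results concern one vertex and straight arms of constant intensity. We have not tracked the dependence of the constants on $D$ and $K$, and we do not claim that the power of $\gamma$ is optimal. The estimator has not been tested on measured data.

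## Appendix A. Proofs

We write $Gf$ for $G(\nabla)f$. A product of nonzero forms is nonzero, so compactness gives, for bounded degrees,
$$c\|G_1\|_E\|G_2\|_E\le\|G_1G_2\|_E\le\|G_1\|_E\|G_2\|_E. \tag{5}$$
Also $\|b\cdot\xi\|_{a^\perp}=s(a,b)$. When $j$ is fixed, $\Pi_j$ is the orthogonal projection onto $a_j^\perp$ and $G^0=G\circ\Pi_j$, so that $\|G^0\|=\|G\|_{a_j^\perp}$.

In all upper bounds the factor $1/Z$ is absorbed into the weights and the background. A line meets $U$ in length at most $\operatorname{diam}U$, so for rays $Z\le\operatorname{diam}U+\beta_{\max}|U|$. The rescaled weights therefore satisfy $\sigma_j\ge cw_*$.

### A.1 The algebra of a corner, and Lemma 1

Let $\mu$ have order $d$. From $v\cdot\nabla\rho_v=\delta_0$ we get $L_a\mu=P\delta_0$, with $P$ a form of degree $m-d$.

Fix $j$. Each term of $L_j\mu$ is a form of degree $m-d$ applied to $\rho_{\pm a_j}$, or a form of degree $m-d-1$ applied to $\delta_0$. Splitting the former as $G=G^0+(a_j\cdot\xi)G_1$ gives
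$$L_j\mu=W_j^+\rho_{a_j}+W_j^-\rho_{-a_j}+S\delta_0,$$
where $S$ has degree $m-d-1$ and is zero if $m=d$. Applying $a_j\cdot\nabla$ gives $P=W_j^+-W_j^-+(a_j\cdot\xi)S$. Hence $P^0=W_j^+-W_j^-$ and, by (5),
$$L_j\mu=W_j\lambda_{a_j}+P^0o_{a_j}+S\delta_0,\qquad\|P^0\|+\|S\|\le C\|P\|. \tag{6}$$

*Edge strengths.* For rays, $W_j=\sigma_jL_j^0$ and $P^0=\tau_jL_j^0$. Thus
$$\|W_j\|\ge cw_*\delta^{K-1},\qquad\|P\|\ge c\,\delta^{K-1}\max_j|\tau_j|. \tag{7}$$
Triangulate a pointed convex cone using only its extreme rays $a_i$. There is $\xi\perp a_j$ with $a_i\cdot\xi>0$ for all $i\ne j$. Then $W_j^-=0$, and $W_j^+(\xi)$ is a nonempty sum of positive multiples of products of these numbers. So $W_j\ne0$.

For a planar sector image, let $c_j^\pm$ be the jumps across the two halves of line $j$ in the direction of one unit normal $n_j$. Differentiating a step function gives $W_j=(c_j^++c_j^-)L_j^0/(n_j\cdot\xi)$.

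*The equations.* Let $f\in C_c^\infty$ have parity $(-1)^{m+d+1}$. The mass of $|\mu|$ on unit balls is bounded, so $k*\mu$ is well defined, and
$$\int L_af\,d(k*\mu)=\pm\int Pf\,dk=0$$
because $Pf$ is odd. The background contributes nothing. Indeed $L_a\beta=0$ if $m\ge2$, while for $m=1$ the function $L_a\beta$ is constant and $f$ is odd. This proves Lemma 1 and shows, for every corner, that
$$A_\pi(p,a)=0. \tag{8}$$

### A.2 The main inequality

Let $\psi$ be even and supported in $B_{1/2}$, with $\|\psi\|_{C^N}\le1$, and put $\kappa=k*\psi$. For a form $T$ of degree at least two and $x\in B_3$, define
$$H_T(x)=(T\psi*\pi)(x)=(\kappa*T\mu)(x-p).$$
The second equality holds because only $\pi$ on $B_4$ enters and $T\beta=0$.

We use two facts about $\kappa$. First, a line meets $B_{1/2}$ in length at most one. So for $\deg G<N$,
$$G\kappa\ \text{ and }\ G\kappa*o_a\ \text{ are Lipschitz with constant } C\|G\|. \tag{9}$$
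Second, if $\deg T=2r$ then $T(i\xi)=-T(\xi)$, because $r$ is odd. Fourier inversion and the Fourier slice formula give
$$T\kappa(x)=-\frac{1}{(2\pi)^{D}}\int T\cos(x\cdot\xi)\,\hat\kappa,\qquad (T\kappa*\lambda_a)(x)=-\frac{1}{2(2\pi)^{D-1}}\int_{a^\perp}T\cos(x\cdot\xi)\,\hat\kappa. \tag{10}$$
Both facts hold for $\psi$ and pass to $\kappa$ by integrating its translates against $k$.

For a junction of rays, take $T=|\xi|^{2r}$, a sum of squares of forms of degree $r$, and let $\psi$ be a witness. Odd terms vanish at the vertex, so (3) and (10) give $|(T\psi*q)(p)|\ge c\gamma$. Hence $Z\ge c\gamma$.

**Lemma 9.** *Let the source be a corner with $m\le K$ and $p\in B_1$, and let $k$ be symmetric with $\gamma(k)>\gamma$. For any candidate $(y,b)$ put $A=A_\pi(y,b)$ and $z=p-y$. Then, with $C$ depending only on $D$ and $K$,*
$$\text{(a)}\quad|z|\,\|P\|\le CA/\gamma,\qquad\qquad\text{(b)}\quad\|W_j\|\prod_{i=1}^l s(a_j,b_i)\le CA/\gamma^2\ \text{ for every } j.$$

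*Proof.* Let $\psi$ be a witness at level $\gamma$.

*Reflection about $y$.* Let $T=L_bR$ with $\deg T\ge2$ and $\deg R\le5K-3$. Put $\varsigma=(-1)^{\deg T+d+1}$ and
$$g=(R\psi)(\cdot-z)+\varsigma\,(R\psi)(\cdot+z).$$
This function has parity $\varsigma(-1)^{\deg R}=(-1)^{l+d+1}$. It is supported in $B_{5/2}$, so $\chi g=g$. Its $H^{D+K+1}$ norm is at most $C\|R\|$, and at most $C\|R\||z|$ if $\varsigma=-1$. Moreover,
$$\int(L_bg)(x-y)\,d\pi(x)=\pm\{H_T(y+z)+\varsigma H_T(y-z)\}.$$
Since $y+z=p$, the definition of $A$ gives
$$|H_T(p)+\varsigma H_T(p-2z)|\le\begin{cases}CA\|R\|,&\varsigma=1,\\ CA\|R\|\,|z|,&\varsigma=-1.\end{cases} \tag{11}$$

Fix $j$ and a unit vector $v\perp a_j$. Put $M=(v\cdot\xi)^{r-(l+m-d)}$. The exponent is nonnegative because $l,m\le K$ and $d\ge1$.

*Part (a).* The form $G=L_bMP$ has degree $r$, and $\|G\|\ge c\|P\|$. Take $R=L_aMG$, whose degree is $2r+d-l\le5K-3$. Then $\deg T=2r+d$, so $\varsigma=-1$. Also $\|R\|\le\|G\|$ and $T\mu=G^2\delta_0$. By (10),
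$$H_T(p)-H_T(p-2z)=-\frac{2}{(2\pi)^{D}}\int G^2\sin^2(z\cdot\xi)\,\hat\kappa.$$
Now (3) and (11) give $\gamma|z|^2\|G\|^2\le CA\|G\||z|$, which proves (a).

*Part (b).* The form $F=L_bMW_j$ has degree $r$. Take $R=L_jMF^0$. Then $\deg T=2r+d-1$, so $\varsigma=1$, and $\|R\|\le\|F^0\|$. By (6), $H_T(p+\cdot)=\mathsf E+\mathsf O$ with
$$\mathsf E=FF^0\kappa*\lambda_{a_j},\qquad \mathsf O=L_bMF^0\big(P^0\kappa*o_{a_j}+S\kappa\big).$$
The forms $L_bMF^0P^0$ and $L_bMF^0S$ have degrees $2r$ and $2r-1$, so $\mathsf O$ is odd. By (6), (9) and part (a),
$$|\mathsf O(0)+\mathsf O(-2z)|\le C\|F^0\|\,\|P\|\,|z|\le C\|F^0\|A/\gamma.$$
On $a_j^\perp$ we have $F=F^0$ and $z\cdot\xi=\Pi_jz\cdot\xi$. So (10) and (3) give
$$|\mathsf E(0)+\mathsf E(-2z)|=\frac1{(2\pi)^{D-1}}\int_{a_j^\perp}F^2\cos^2(z\cdot\xi)\,\hat\kappa\ge c\gamma\|F^0\|^2.$$
With (11) and $\gamma\le1$, this yields $\|F^0\|\le CA/\gamma^2$. Finally, (5) gives $\|F^0\|\ge c\|W_j\|\prod_is(a_j,b_i)$. ∎

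### A.3 Proof of Theorem 3

Put $\varepsilon_0=\|\pi-\pi'\|_*$ and $z=p-p'$. By (4) and (8), both $A_\pi(p',a')$ and $A_{\pi'}(p,a)$ are at most $C_0\varepsilon_0$. Lemma 9 and (7) give
$$|z|\,(\|P\|+\|P'\|)\le C\varepsilon_0/\gamma,\qquad\delta^{K-1}\prod_is(a_j,a_i')\le C\varepsilon, \tag{12}$$
and the same with the two models exchanged.

*Separated lines.* At most one $a_i'$ is closer than $\delta/2$ to $a_j$. Hence $\min_is(a_j,a_i')\le C\delta^{-(2K-2)}\varepsilon$, which is the first bound on $d_H$.

If $m'<m$, some $a_j$ is at least $\delta/2$ from every $a_i'$. The product in (12) is then at least $(\delta/2)^{K-1}$, which proves the claim on counts.

*No separation.* Let $h=d_H>0$. By symmetry we may assume $h=\min_is(a_j,a_i')$ for some $j$. Put $\Delta=\max_is(a_j,a_i')\ge h$. Every direction of either model is within $\Delta+h\le2\Delta$ of $a_j$.

Pad both lists to length $K$ by repetition, and choose signs so that every entry has nonnegative inner product with $a_j$. The corresponding products $\Lambda,\Lambda'$ of $K$ linear forms satisfy
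$$\|\Lambda'-\Lambda\|\le C\Delta,\qquad\|\Lambda'\|_{a_j^\perp}\ge ch^{K-1}\Delta.$$
Take $T=\Lambda'(\Lambda'-\Lambda)|\xi|^{2K-2}$. It has degree $2r$, and $T=L_{a'}R$ with $\|R\|\le C\Delta$. Define $H_T$ and $H_T'$ from $\pi$ and $\pi'$ with the same $\psi$, a witness for $k$. Then $|H_T(p)-H_T'(p)|\le C\Delta\varepsilon_0$.

In the primed model, $H_T'(p)=RP'(k'*\psi)(z)$. The form $RP'$ has odd degree, so this function of $z$ vanishes at zero. By (9) and (12), $|H_T'(p)|\le C\Delta\varepsilon_0/\gamma$.

In the unprimed model the odd terms vanish at $p$, and $\Lambda$ vanishes on every $a_i^\perp$. So
$$H_T(p)=-\frac1{2(2\pi)^{D-1}}\sum_i\sigma_i\int_{a_i^\perp}\Lambda'^2|\xi|^{2K-2}\,\hat\kappa.$$
Choose orthonormal coordinates whose first axis lies in $a_j^\perp$. The polynomial $\Lambda'^2|\xi|^{2K-2}$ is a sum of squares of forms of degree $r$, one of which is $\Lambda'\xi_1^{K-1}$. By (3), each square has a nonnegative integral on each hyperplane. Keeping one term gives
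$$|H_T(p)|\ge cw_*\gamma\,h^{2K-2}\Delta^2.$$
Combining the three bounds, $h^{2K-1}\le h^{2K-2}\Delta\le C\varepsilon$. ∎

### A.4 Proof of Proposition 2

*Part 1.* Take $\psi=\psi_0*\psi_0$, where $\psi_0\ge0$ is a fixed small even bump in $B_{1/4}$. Then $\hat k\hat\psi\ge0$. Put $t=1/(2+2\ell)$. On $B_t$ we have $\hat k\ge\frac34\cos\frac12-\frac14>0.4$, $\hat\psi\ge c$ and $|z\cdot\xi|\le1$. By scaling, equivalence of norms and (5), the second integral in (3) is at least
$$c\int_{E\cap B_t}G^2(z\cdot\xi)^2\,d\xi\ge c\,t^{4K+D}|z|^2\|G\|_E^2.$$
The first is at least $ct^{4K+D}\|G\|_E^2$ in the same way.

*Perturbation.* Suppose $\hat k\hat\psi$ changes by at most $\eta(1+|\xi|)^{-4K-D-1}$. Since $\sin^2(z\cdot\xi)\le|z|^2|\xi|^2$, the level in (3) drops by at most $C\eta$.

*Part 2.* By the argument of part 1, the inequalities (3) hold at a positive level with $\hat k^2$ in place of $\hat k\hat\psi$.

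The functions $e^{-c_0|\xi|/2}\hat\psi$, for complex smooth $\psi$ supported in $B_{1/2}$, are dense in $C_0(\mathbb R^D)$. Indeed, if a finite measure $\nu$ annihilates them, the Fourier transform of $e^{-c_0|\xi|/2}\nu$ is real-analytic and vanishes on a ball, so $\nu=0$.

Choose $\psi$ with $|\hat\psi-\hat k|\le\eta e^{c_0|\xi|/2}$. Taking its real even part preserves this bound, because $\hat k$ is real and even. Then $|\hat k\hat\psi-\hat k^2|\le M_0\eta e^{-c_0|\xi|/2}$. For small $\eta$, a positive multiple of $\psi$ is a witness at a positive level.

*Part 3.* Under weak convergence, characteristic functions converge locally uniformly and stay bounded by one. Since $\hat\psi$ decays rapidly, the perturbation bound gives lower semicontinuity, and hence openness. Convolving $k$ with a narrow centered Gaussian gives a visible blur by part 2, which proves density. ∎

### A.5 Proof of Corollary 4

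Replace the family by its weak closure. It is compact and satisfies the same bound on $\hat k$. By Proposition 2 its visibility is bounded below, so Theorem 3 applies.

On this family, weak convergence implies uniform convergence of the densities, and hence $L^1$ convergence by Scheffé's lemma. We have $\int_U|f*\rho_a|\le\|f\|_1\operatorname{diam}U$. Approximating a blur by compactly supported continuous functions then shows that $\pi$ depends continuously on all parameters.

*Equal laws have equal arms.* If $\pi=\pi'$, Theorem 3 gives the same line directions, which we orient alike. The blur densities are real-analytic, so applying $L_a$ shows that $Pk(\cdot-p)-P'k'(\cdot-p')$ is constant on $\mathbb R^D$. Therefore
$$P(\xi)\hat k(\xi)e^{-ip\cdot\xi}=P'(\xi)\hat k'(\xi)e^{-ip'\cdot\xi},\qquad\xi\ne0.$$
Dividing by $|\xi|^{m-1}$ and letting $\xi\to0$ radially gives $P=P'$, so $\tau_j=\tau_j'$. If $P\ne0$, it also follows that $k(\cdot-p)=k'(\cdot-p')$. In either case the terms of the two images that involve the $o_{a_j}$ agree.

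The terms that involve the $\lambda_{a_j}$ are real-analytic by the slice formula. Their sums therefore agree on $\mathbb R^D$ up to an affine function. Their Fourier transforms are measures on the distinct hyperplanes $a_j^\perp$, with densities proportional to $\sigma_j\hat ke^{-ip\cdot\xi}$ and $\sigma_j'\hat k'e^{-ip'\cdot\xi}$. Letting $\xi\to0$ gives $\sigma_j=\sigma_j'$. So the arms agree.

*The bound.* Suppose $d_{\rm arm}>i\,\|\pi_i-\pi_i'\|_*$ along a sequence of pairs. Pass to a convergent subsequence on which the numbers of lines and the patterns of nonzero weights are fixed. The limits have equal laws, hence equal arms, and the weight floor prevents an arm from disappearing in the limit. For large $i$ the arms are thus matched in pairs whose angles tend to zero. By separation $d_{\rm arm}\le Cd_H$, which contradicts Theorem 3. ∎

### A.6 Proof of Theorem 5

*Upper bounds.* List countably many models whose laws are dense, in $\|\cdot\|_*$, among the laws of $\mathcal C_\delta$. Return the first whose distance to $\hat\pi$ is within $n^{-1/2}$ of the infimum. Its law $\tilde\pi$ satisfies
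$$\|\tilde\pi-\pi\|_*\le2\|\hat\pi-\pi\|_*+n^{-1/2}.$$
Theorem 3, (2) and Jensen's inequality give both bounds.

*Directions.* Put $a(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$ and $f_\theta=\varphi*\rho_{a(\theta)}$. On $U$ this function is smooth in $\theta$ and bounded below. An atomic probability measure $\nu$ on $\mathbb R$ and a small $u>0$ define a junction with intensity $\int f_{u\theta}\,d\nu(\theta)$.

Let $\nu_0$ be uniform on $\{1,\dots,K\}$. The map from $K$ weights and $K$ nodes to the moments of orders $0,\dots,2K-1$ is a local diffeomorphism at $\nu_0$, since its Jacobian is a confluent Vandermonde matrix with rescaled columns. Hence there is a smooth curve $\nu_t$ that keeps the moments through order $2K-2$ and adds $t$ to the next one.

Some node has nonzero velocity at $t=0$. Otherwise the first $K$ moment equations would force the weights to have zero velocity as well. For small $t$ the weights exceed $1/(2K)$, the nodes are at least $1/2$ apart, and the two junctions have $d_H\ge cut$.

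Expand $f_{u\theta}$ in $\theta$ through degree $2K-2$. The remainder and its $\theta$-derivative are $O(u^{2K-1})$ for bounded $\theta$. So the two intensities, and the two densities, differ by $O(tu^{2K-1})$ on $U$. Their Kullback–Leibler divergence is $O(t^2u^{4K-2})$.

Choose
$$u=\max\{4\delta,\ n^{-1/(4K-2)}\},\qquad t=c\,n^{-1/2}u^{-(2K-1)}\le c.$$
Both models lie in $\mathcal C_\delta$, and the divergence of the $n$-point laws is bounded. Any test between two laws with divergence $\mathrm{KL}$ has maximum error at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). The risk is therefore at least $cut$, which has the stated order.

*Counts.* The Gauss quadrature rule for $\nu_0$ with $K-1$ nodes has positive weights and matches the moments through order $2K-3$. Take $u=C\delta$, with $C$ so large that both junctions are $\delta$-separated. If $\delta=0$, let $u\downarrow0$ instead. The densities differ by $O(u^{2K-2})$, and the same testing bound applies. ∎

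### A.7 Proof of Theorem 6

Constants may now depend on $\delta$, $\gamma$ and $w_*$.

*Upper bound.* Take two models with $\varepsilon_0=\|\pi-\pi'\|_*$ and $z=p-p'$. By (7) and (12),
$$|z|\,\big(\max_i|\tau_i|+\max_i|\tau_i'|\big)\le C\varepsilon_0. \tag{13}$$
In particular $|z|\le C\varepsilon_0/\tau$.

Fix $j$ and a unit $v\perp a_j$. Put $F=L_j(v\cdot\xi)^{r-m+1}$ and $T=F^2$, and use a witness for $k$ in both models. The points $p$ and $p-2z$ are mirror images about $p'$, so only odd terms contribute to $H_T'(p)-H_T'(p-2z)$. By (9) and (13) this difference is $O(\varepsilon_0)$. Hence $H_T(p)-H_T(p-2z)=O(\varepsilon_0)$ as well.

The odd terms of the unprimed model also contribute $O(\varepsilon_0)$, and $T$ annihilates $\lambda_{a_i}$ for $i\ne j$. By (10), what remains is
$$\sigma_j\int_{a_j^\perp}F^2\sin^2(z\cdot\xi)\,\hat\kappa\le C\varepsilon_0.$$
By (3), $|\Pi_jz|^2\le C\varepsilon_0$ for every $j$. Two separated lines then give $|z|^2\le C\varepsilon_0$. The estimator of Appendix A.6, restricted to the subclass, attains the stated rate.

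*Lower bound.* Let $a_1,a_2$ be the first two coordinate vectors. Put
$$t=\max\{\tau,n^{-1/4}\},\qquad u=\frac{c_1}{t\sqrt n}\le c_1t,\qquad\mu=\tfrac12\lambda_{a_1}+\tfrac12\lambda_{a_2}+t\,o_{a_1}.$$
Then $\partial_1\partial_2\mu=t\,\partial_2\delta_0$. Let $g=\frac12\varphi*\lambda_{a_1}$, and let $\chi_1$ be an even smooth cutoff equal to one near $U+B_1$. Define
$$k'=\varphi+(u/t)\,\partial_1\partial_2(\chi_1g).$$
For small $c_1$ this is a symmetric probability density, and $\gamma(k')>\gamma$ by Proposition 2. On $U+B_1$ we have $k'*\mu=\varphi*\mu+u\,\partial_2g$.

Compare the model with vertex $0$ and blur $\varphi$ to the model with vertex $ua_2$ and blur $k'$. The image of the second line under $\varphi$ is unchanged by the shift. With $O=\varphi*o_{a_1}$, the intensities differ at $x\in U$ by
$$\{(g+u\,\partial_2g)(x-ua_2)-g(x)\}+t\{O(x-ua_2)-O(x)\}.$$
This is at most $C(u^2+tu)\le Cn^{-1/2}$ in absolute value. Both densities are bounded below, so the $n$-point divergence is bounded. The risk is at least $cu$. ∎

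### A.8 Proof of Proposition 7

Since the junction is unbalanced, $P\ne0$. By the Malgrange–Ehrenpreis theorem (Hörmander, 1990, Theorem 7.3.10), there is a distribution $\mathcal E$ with $P\mathcal E=\delta_0$.

Let $V$ be compact and let $\chi_1$ be a smooth cutoff equal to one near $V$. For smooth $g$ put $u=\chi_1\cdot(\mathcal E*(\chi_1g))$. Then
$$(L_au)*\mu=Pu=g\quad\text{on }V. \tag{14}$$
The distribution $\mathcal E$ has finite order on compact sets. So if each derivative of $g$ is locally $O(\eta)$, each derivative of $u$ is $O(\eta)$.

*Centered blurs.* Take $V=U-p$ and $g=(\varphi*\mu')(\cdot+p-p')-\varphi*\mu$. Add to $u$ a multiple of a fixed bump away from $V$, so that $\int u=0$. Then $k'=\varphi+L_au$ has mass one and mean zero. It is positive for small $\eta$, and (14) is the required identity.

*Vertex outside the window.* Now $V$ lies in an open half-space whose boundary contains the origin. Choose $u$ supported in that half-space, and replace it by $u(x)+(-1)^mu(-x)$. This preserves (14) and makes $L_au$ even.

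*Changes of weight.* Let $V$ be a ball about the origin that contains $U-p$, and take $\chi_1$ radial. Let $\varphi_j$ be the standard normal density on $a_j^\perp$, and put
$$f_j(x)=(\sigma_j'/\sigma_j-1)\,(\chi_1\varphi_j)(\Pi_jx)\,h(a_j\cdot x).$$
Here $h$ is even, smooth and compactly supported, with integral one. Its support is so far from zero that $f_j$ vanishes on the cylinders $V+\mathbb Ra_i$ for $i\ne j$. Let $f$ be $\sum_jf_j$ plus an even bump outside all the cylinders, chosen so that $\int f=0$. On $V$,
$$(\varphi+f)*\sum_j\sigma_j\lambda_{a_j}=\varphi*\sum_j\sigma_j'\lambda_{a_j}.$$
Hence $g=\varphi*\mu'-(\varphi+f)*\mu$ is odd on $V$. Solve (14) for this $g$. Since $P$ has degree $m-1$, the part of $u$ with parity $(-1)^m$ also solves it. With that part in place of $u$, the blur $k'=\varphi+f+L_au$ is symmetric and has the required properties for small $\eta$.

In both symmetric cases, $\gamma(k')>\gamma$ for small $\eta$ by lower semicontinuity. ∎

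### A.9 Proof of Theorem 8

By (2) and (4), with probability at least $1-\alpha$ we have $|A_{\hat\pi}-A_\pi|\le t_n$ for all candidates. On this event (8) puts the true pair in the confidence set. The estimate therefore has $l\le m$ and $A_\pi(y,b)\le3t_n$. Lemma 9(b) gives $\prod_is(a_j,b_i)\le\theta$ for every $j$.

If $l<m$, some $a_j$ is at least $\delta/2$ from every $b_i$, and its product is at least $(\delta/2)^{K-1}$. This proves part 1.

If $\theta<(\delta/2)^K$, every $a_j$ has some $b_i$ closer than $\delta/2$. By separation this matching is a bijection. The other factors in the product for $a_j$ then exceed $\delta/2$, which proves part 2. ∎
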